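\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\TT}{\mathbb T}
\newcommand{\X}{\mathcal X}
\newcommand{\CC}{\mathcal C}
\newcommand{\DD}{\mathcal D}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Safe Fixed-Time and Near-Optimal Control of Control-Affine
Systems by Continuous Feedback From Almost Every State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
This paper asks whether one continuous state feedback can avoid
obstacles, respect input bounds, meet a fixed deadline, and be nearly
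optimal. Topology can prevent this from holding at all initial states.
We prove that it can be made to hold at almost all of them. The plant is
known, locally Lipschitz, and control-affine, with a compact convex
input set and an open safe set. Its origin is small-time null
controllable with small inputs. The running cost is continuous,
nonnegative, and convex in the input. Suppose that open-loop inputs
steer every state of a compact set safely to the origin, strictly within
a continuous cost budget. Then one continuous static feedback does the
same from almost every state of that set, in uniformly bounded time,
along a solution that is unique until arrival. In particular, every
deadline above the worst-case open-loop minimum time is met. For a
compact constraint set with a strictly inward boundary feedback and a
local finite-time stabilizer, all solutions can also be made safe and
the origin stable, and the deadline then holds almost everywhere on the
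whole set. In that setting, suitable $L$-Lipschitz policies miss a
practical version of the deadline only on a volume $O(e^{-cL})$, even
under a small drift error. This exponential order is optimal when a
sphere in the safe set encloses an obstacle. The main step shows that
half of the control authority can be handed to a smooth soft-minimum
policy without making any initial state infeasible.
\end{abstract}

\begin{IEEEkeywords}
Fixed-time stability, safety-critical control, continuous feedback,
almost global stabilization, near-optimal control, input constraints.
\end{IEEEkeywords}

% ============================================================
\section{Introduction}
% ============================================================

A safety-critical controller is often expected to keep the state away
from obstacles, stay within actuator limits, settle by a time that does
not depend on the initial state~\cite{Polyakov}, and keep a cost small.
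Learning-based designs seek all four properties from a single continuous
policy. In the framework of Vu~\cite{Vu}, a barrier-augmented value
function $V_d$ is prescribed, and a cost is built whose minimizing policy
enforces
\begin{equation}
\dot V_d=-aV_d^{\gamma_1}-bV_d^{\nu},\qquad \gamma_1<1<\nu .
\label{eq:decay}
\end{equation}
The method is demonstrated among three spherical obstacles.

Obstacles are precisely where such a goal becomes problematic. The
construction in \cite[Theorem~1]{Vu} requires $g^\top\nabla V_d\neq0$
away from the origin, and this necessarily fails in that example
(Section~\ref{sec:example}). More generally, a domain of asymptotic
stability of a flow is contractible~\cite{Sontag,BhatTop}. The usual
response is to give up a null set of initial states. For a Lipschitz
policy this does not rescue a deadline, because the states near an
exceptional trajectory follow it for a long time and arrive late.

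Continuity alone does not force such a delay. Every solution of
$\dot s=|s|^{1/2}\operatorname{sgn}s$ with $s(0)\neq0$ leaves $(-1,1)$
within two time units. The question is whether this effect can be
produced wherever it is needed, for a plant with drift, few actuators,
bounded inputs, and arbitrary obstacles, and with almost no loss of
performance. This paper shows that it can.

\subsection{Related Work and Motivation}

General existence theorems avoid the obstructions of
\cite{Brockett,Sontag,BhatTop} by leaving the class of continuous static
policies. Clarke \emph{et al.}~\cite{CLSS} stabilized every
asymptotically controllable system by discontinuous feedback. Ancona and
Bressan~\cite{AB} constructed nearly time-optimal patchy feedbacks, and
Bressan and Priuli~\cite{BP} treated general costs. These two results
are the closest to ours in their performance guarantee, and their
feedbacks are piecewise constant. Prieur and Tr\'elat~\cite{PT} used
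hybrid feedback, and Coron~\cite{Coron} obtained local finite-time
stabilization by time-varying feedback.

A second line of work keeps a regular policy and discards a null set.
It includes the navigation functions of Koditschek and Rimon~\cite{KR},
the density functions of Rantzer~\cite{Rantzer}, and Rifford's almost
global stabilizers for driftless systems~\cite{RiffordAGAS}. These give
convergence without a uniform arrival time. Kunisch and
V\'asquez-Varas~\cite{KV} approximated optimal costs by smooth feedback
under regularity hypotheses on the value function. Fast escape from
saddle points by non-Lipschitz dynamics is known for rescaled gradient
flows~\cite{MSK,Baranwal}, where the velocity can be assigned freely.

Recent work has characterized Lyapunov--barrier functions through Zubov
equations~\cite{MengLiu}, found further topological obstructions to
barrier functions~\cite{deSaAmes}, and derived finite-time stabilizers
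for linear systems from optimal control~\cite{Weng}. To our knowledge,
no earlier result gives a continuous static feedback with an
almost-everywhere deadline for general constrained control-affine
systems.

\subsection{Contribution of the Paper}

The results concern locally Lipschitz control-affine plants with compact
convex input sets and nonnegative continuous costs that are convex in
the input.

First, suppose that the origin is small-time null controllable with
small inputs. Theorem~\ref{thm:main} shows that, on a compact set,
continuous static feedback meets almost everywhere every continuous
budget that open-loop inputs meet strictly.
Theorem~\ref{thm:global} gives $\varepsilon$-optimality almost everywhere
on the entire controllable domain, when the value function is continuous
and the running cost has a positive lower bound. Both theorems describe
the trajectory up to its arrival at the origin.

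Second, Theorem~\ref{thm:stab} treats compact constraint sets with a
strictly inward boundary feedback and a local finite-time stabilizer. It
gives safety of all solutions, stability of the origin, and the exact
infimum of the almost-everywhere settling times.

Third, in the same setting and with an enclosed obstacle,
Theorem~\ref{thm:lip} shows that the least failure volume of an
$L$-Lipschitz policy is $e^{-\Theta(L)}$. The upper bound tolerates a
drift error whose size does not shrink as $L$ grows.

The new step in the proofs is Proposition~\ref{prop:half}, which halves
the available input set while preserving feasibility at every initial
state. Three earlier ideas enter it: inf-convolution of value
functions~\cite{CLSS,AB}, blending of controllers by
densities~\cite{Rantzer,RC}, and Liouville's formula for replicator
dynamics~\cite{HS}. These are existence results, and no learning law is
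proposed. Theorems~\ref{thm:main}--\ref{thm:stab} use the exact drift.

\noindent\textit{Notation:}
$|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms.
$B_r$ is the open ball of radius $r$ about the origin, and $\bar B_r$ is
its closure. Lebesgue measure is written $\vol$, and ``almost every''
refers to it. $\Lip$ denotes a Lipschitz constant. Closed-loop solutions
are classical solutions.

% ============================================================
\section{Problem Formulation and Input Templates}
% ============================================================

\subsection{Problem Formulation}

The plant is
\begin{equation}
\dot x=F(x,u):=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\U .
\label{eq:plant}
\end{equation}
The following assumption is in force throughout.

\begin{assumption}\label{as:plant}
The maps $f,g$ are locally Lipschitz. The set $\U\subset\R^m$ is
nonempty, compact, and convex. The safe set $\X\subset\R^n$ is open and
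contains the origin. The running cost $\ell:\X\times\U\to[0,\infty)$ is
continuous, and convex in $u$.
\end{assumption}

The cost may thus contain a state barrier and the saturating input
penalty used in~\cite{Vu}.

\begin{definition}[Plan]
A plan is a trajectory of \eqref{eq:plant} on a finite interval, with a
measurable input, that stays in $\X$ and ends at the origin. Its cost is
$\int\ell(x,u)\,dt$. The value $V^*(x)$ is the infimum of the costs of
plans from $x$. For $\ell\equiv1$ it is written $T^*(x)$.
\end{definition}

A \emph{budget} on a compact set $K$ is a continuous real function
$\bar V$ on $K$. It is extended continuously outside $K$ when needed.
The choice $\ell\equiv1$, $\bar V\equiv T$ expresses a deadline.

\begin{assumption}[Local null controllability]\label{as:stlc}
We have $f(0)=0$ and $0\in\U$. For every $\varepsilon\in(0,1)$, all
states in some neighborhood of the origin can be steered to it in time
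less than $\varepsilon$ with inputs in $\varepsilon\U$.
\end{assumption}

For smooth plants with $f(0)=0$ and $0\in\operatorname{int}\U$, this
covers controllable linearizations and bracket-generating driftless
systems.

\subsection{Input Templates}

The feedback will be the limit of shrinking state-dependent input sets.

\begin{definition}[Template]
A template is a family $\TT(x)=p(x)+\eta(x)\U\subset\U$, where
$p:\R^n\to\R^m$ and $\eta:\R^n\to[0,1]$ are continuous, and locally
Lipschitz off the origin. A $\TT$-plan is a plan with
$u=p(x)+\eta(x)v(t)$ for a measurable $v(t)\in\U$. The template is
\emph{locally controllable} if, for every $\varepsilon>0$, all states
near enough to the origin have $\TT$-plans of duration less than
$\varepsilon$.
\end{definition}

Velocities are locally bounded, so these short plans stay near the
origin and have small cost. Under Assumption~\ref{as:stlc}, $\U$ itself
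is a locally controllable template.

\begin{lemma}[Uniform plans]\label{lem:uniform}
Let $\TT$ be locally controllable. Suppose that every $x$ in a compact
set $K$ has a $\TT$-plan of cost less than $\bar V(x)$. Then, for some
$\sigma>0$, all $x$ in a neighborhood of $K$ have $\TT$-plans of cost at
most $\bar V(x)-\sigma$. These plans can be chosen with bounded durations
and inside one compact subset of $\X$.
\end{lemma}

\begin{proof}
Fix $x_0\in K$ and a $\TT$-plan of cost $\bar V(x_0)-3\sigma_0$, with
$\sigma_0>0$. Choose $\rho$ so that all states of $B_{2\rho}$ have
$\TT$-plans of cost less than $\sigma_0$ and duration less than one,
inside a fixed closed ball in $\X$. Stop the given plan when it first
meets $\bar B_\rho$. The resulting arc has zero duration or avoids the
origin. By continuous dependence, the same $v$ steers all nearby states
into $B_{2\rho}$ along nearby arcs of nearly the same cost. Append the
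local plans, and cover $K$ by finitely many such neighborhoods.
\end{proof}

% ============================================================
\section{Soft-Minimum Critics and Reduction of Control Authority}
\label{sec:soft}
% ============================================================

In this section $\ell\ge1$ and the target is an open set $O\subset\X$.
Fix a compact $K\subset\X$ and a budget $\bar V$. A trajectory from
$x\in K$ \emph{succeeds} if it stays in $\X$ up to a time at which it
lies in $O$, with accumulated cost less than $\bar V(x)$. We assume that
the task is \emph{feasible}: every $x\in K$ has a successful trajectory.
Put $c=\max_K\bar V$.

\subsection{A Finite Family of Quadratic Critics}

\begin{lemma}[Critic family]\label{lem:critics}
There are $\gamma>0$, nonnegative quadratic functions $V_1,\dots,V_M$
with a common Hessian, smooth and globally Lipschitz policies
$v_i:\R^n\to\U$, and a continuous cost $\tilde\ell\ge1$, convex in $u$,
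with the following properties. Put $V=\min_iV_i$ and $D=\{V\le c\}$.
\begin{enumerate}
\item[(i)] $D$ is a compact subset of $\X$, $\tilde\ell\ge\ell$ on
$D\times\U$, and $V\le\bar V-8\gamma$ on $K$.
\item[(ii)] If $x\in D\setminus O$ and $V_i(x)=V(x)$, then
\[
\nabla V_i(x)^\top F(x,v_i(x))+\tilde\ell(x,v_i(x))<0 .
\]
\item[(iii)] Along every trajectory in $D$, the \emph{excess}
\[
e(t):=\int_0^t\tilde\ell(x,u)\,ds+V(x(t))-V(x(0))
\]
satisfies $e(t)\ge-\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:critics}.
\end{proof}

Call a trajectory from $K$ \emph{efficient} if $e\le2\gamma$ for as long
as it remains in $D\setminus O$. During that time, (i) gives
\begin{equation}
\int_0^t\tilde\ell\,ds+V(x(t))\le\bar V(x(0))-6\gamma\le c-6\gamma .
\label{eq:efficient}
\end{equation}
The trajectory therefore stays in the interior of $D$ and must enter $O$
before time $c$. By continuity there is $t_1\ge0$ such that
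\begin{equation}
x(t_1)\in O,\qquad x(t)\in D,\ \ e(t)\le3\gamma\ \text{ on }[0,t_1].
\label{eq:arrival}
\end{equation}
In particular, every efficient trajectory succeeds.

\subsection{The Soft-Minimum Policy}

For $z\in\R^M$ define
\[
\Phi(z)=-\log\sum_{l}e^{-z_l},\qquad
\pi_i(z)=\frac{e^{-z_i}}{\sum_le^{-z_l}} .
\]
Then $\nabla\Phi=\pi$, so $\Phi$ is $1$-Lipschitz for $|\cdot|_\infty$.
Also $\partial\pi_i/\partial z_l$ equals $\pi_i\pi_l$ for $l\ne i$ and
$\pi_i^2-\pi_i$ for $l=i$. For $w>0$ put
\begin{gather*}
Z_w=(V_1,\dots,V_M)/w,\qquad V_w=w\,\Phi(Z_w),\\
\kappa_w=\sum_i\pi_i(Z_w)\,v_i .
\end{gather*}
We have $V-w\log M\le V_w\le V$. Below, $C$ denotes constants independent
of $w\in(0,1]$. The differences $V_i-V_l$ are affine, so
$\Lip\kappa_w\le C/w$.

Write $a_{il}(x)=\nabla V_i(x)^\top F(x,v_l(x))$ and
$\tilde\ell_i(x)=\tilde\ell(x,v_i(x))$. By compactness and
Lemma~\ref{lem:critics}(ii), there are $\mu,\zeta>0$ such that
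$a_{ii}+\tilde\ell_i\le-2\mu$ at the points of $D\setminus O$ where
$V_i\le V+\zeta$. If $|z-Z_w(x)|_\infty\le1$, every other index has
$\pi_i(z)\le e^{2-\zeta/w}$. Hence, for small $w$,
\begin{equation}
\sum_i\pi_i(z)\bigl[a_{ii}(x)+\tilde\ell_i(x)\bigr]\le-\mu
\label{eq:diag}
\end{equation}
whenever $x\in D\setminus O$ and $|z-Z_w(x)|_\infty\le1$.

An average of good inputs need not be good. Averaging a left turn and a
right turn may steer into an obstacle. The next lemma shows that such a
loss is always accompanied by rapid expansion of volume.

\begin{lemma}[Volume of inefficient states]\label{lem:volume}
There are $\delta,C>0$ such that the following holds for all small $w$.
Let $\Delta:\R^n\to\R^n$ satisfy $\sup|\Delta|\le\delta$ and
$\Lip\Delta\le\delta/w$. The trajectory of
\[
\dot x=F_w(x):=F(x,\kappa_w(x))+\Delta(x)
\]
is efficient for all $x(0)\in K$ outside a set of volume at most
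$Ce^{-\gamma/w}$.
\end{lemma}

\begin{proof}
Put $F_i=F(\cdot,v_i)+\Delta$ and abbreviate $\pi_i=\pi_i(Z_w(x))$. Since
$F$ is affine in the input, $F_w=\sum_i\pi_iF_i$. Moreover,
$w\nabla\pi_i=\pi_i(\nabla V_w-\nabla V_i)$. Thus, almost everywhere,
\begin{align*}
w\dive F_w={}&\nabla V_w^\top F_w-\sum_i\pi_ia_{ii}\\
&+\sum_i\pi_i\bigl(w\dive F_i-\nabla V_i^\top\Delta\bigr).
\end{align*}
On $D$ the last sum is bounded in absolute value by $C(w+\delta)$, which
we make smaller than $\mu$. Convexity of $\tilde\ell$ and
\eqref{eq:diag} give
\begin{equation}
\nabla V_w^\top F_w+\tilde\ell(x,\kappa_w)\le w\dive F_w
\label{eq:density}
\end{equation}
almost everywhere on $D\setminus O$.

The flow $\phi_t$ of the locally Lipschitz field $F_w$ is locally
bi-Lipschitz. For almost every initial state its Jacobian determinant is
$J_t=\exp\int_0^t\dive F_w(\phi_s)\,ds$. Integrating \eqref{eq:density},
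we obtain, for almost every trajectory that stays in $D\setminus O$ on
$[0,t]$,
\begin{equation}
e(t)\le w\log(MJ_t).
\label{eq:jacobian}
\end{equation}

An inefficient trajectory reaches $e=2\gamma$ while still in
$D\setminus O$. By \eqref{eq:efficient}, it first does so before time
$c$. Since $|\dot e|\le C$, there is a finite grid in $[0,c]$,
independent of $w$, such that $e\ge\gamma$ at a grid time no later than
that. For each grid time $t$, the corresponding initial states are mapped
injectively into $D$ by $\phi_t$. By \eqref{eq:jacobian}, their volume is
at most $M\vol(D)e^{-\gamma/w}$. Sum over the grid.
\end{proof}

\subsection{Halving the Control Authority}

Lemma~\ref{lem:volume} says nothing about an individual initial state.
The same volume argument, carried out in the space of critic values,
gives a conclusion for every state.

\begin{lemma}[Half of the input suffices]\label{lem:helper}
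For all small $w$, every state of $K$ has an efficient trajectory whose
input has the form
\begin{equation}
u(t)=\tfrac12\kappa_w(x(t))+\tfrac12v(t),\qquad v(t)\in\U .
\label{eq:halfinput}
\end{equation}
\end{lemma}

\begin{proof}
Let $C_0$ bound all $|a_{il}|$ on $D$. Fix $\Lambda>0$ with
\begin{equation}
\mu\Lambda\ge1+M\log(1+6C_0\Lambda).
\label{eq:Lambda}
\end{equation}
We build the input in blocks of duration $\Lambda w$. Let a block start
at $\bar x\in D\setminus O$, and put $A=(a_{il}(\bar x))$. Consider the
auxiliary equation
\[
z'(s)=A\pi(z(s)),\qquad 0\le s\le\Lambda,
\]
with $z(0)$ in the cube $Z_w(\bar x)+[-\frac16,\frac16]^M$. Its
divergence is $\pi^\top A\pi-\sum_i\pi_iA_{ii}$, and
$\frac{d}{ds}\Phi(z)=\pi^\top A\pi$.

At time $\Lambda$ the image of the cube lies in a cube of side
$\frac13+2C_0\Lambda$. Some initial point therefore has Jacobian at most
$(1+6C_0\Lambda)^M$. For its solution, Liouville's formula and
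\eqref{eq:Lambda} give
\begin{equation}
\Phi(z(\Lambda))-\Phi(z(0))
\le\int_0^\Lambda\sum_i\pi_i(z)A_{ii}\,ds+\mu\Lambda-1 .
\label{eq:aux}
\end{equation}

During the block, apply $u(ws)=\sum_i\pi_i(z(s))\,v_i(x(ws))$ to the
plant. The state moves by at most $C\Lambda w$. For small $w$, uniformly
in $\bar x$, we thus have $|a_{il}(x(ws))-A_{il}|\le1/(6\Lambda)$. Since
\[
\frac{d}{ds}\frac{V_i(x(ws))}{w}=\sum_la_{il}(x(ws))\,\pi_l(z(s)),
\]
it follows that
\begin{equation}
|Z_w(x(ws))-z(s)|_\infty\le\tfrac13 .
\label{eq:shadow}
\end{equation}
Consequently $\pi_i(z)\ge e^{-2/3}\pi_i(Z_w)\ge\frac12\pi_i(Z_w)$. The
numbers $2\pi_i(z)-\pi_i(Z_w)$ are nonnegative and sum to one. The
corresponding average of the $v_i$ is the input $v(t)$ required in
\eqref{eq:halfinput}.

Suppose that the block stays in $D\setminus O$. In \eqref{eq:aux},
replacing $z$ by $Z_w(x)$ at the two endpoints changes the left side by
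at most $\frac13+\frac16$. Replacing $A_{ii}$ by $a_{ii}(x(ws))$ changes
the integral by at most $\frac16$. Convexity of $\tilde\ell$,
\eqref{eq:shadow}, and \eqref{eq:diag} now give
\[
V_w(x(\Lambda w))-V_w(\bar x)+\int_0^{\Lambda w}\tilde\ell\,dt
\le-\frac w3 .
\]
Concatenate such blocks. As long as the trajectory remains in
$D\setminus O$, its excess is at most $w\log M+C\Lambda w$. This is less
than $2\gamma$ for small $w$.
\end{proof}

For $\kappa\in\U$ and $\theta\in[0,1]$ write
\[
\U[\kappa,\theta]=(1-\theta)\kappa+\theta\U .
\]
By convexity, these sets increase with $\theta$ from $\{\kappa\}$ to
$\U$.

\begin{proposition}[Halving step]\label{prop:half}
For every $\varepsilon>0$ there are smooth maps $\kappa:\R^n\to\U$ and
$\theta:\R^n\to[0,\frac12]$, and a compact $E\subset K$ with
$\vol(K\setminus E)<\varepsilon$, such that:
\begin{enumerate}
\item[(i)] every state of $K$ has a successful trajectory with
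$u(t)\in\U[\kappa(x(t)),\theta(x(t))]$;
\item[(ii)] from every state of $E$, the feedback $\kappa$ succeeds along
an arc on a neighborhood of which $\theta=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\kappa=\kappa_w$ with $w$ small. Lemma~\ref{lem:volume}, with
$\Delta=0$, gives a compact $E\subset K$ with
$\vol(K\setminus E)<\varepsilon$ whose $\kappa$-trajectories are
efficient.

Let $G$ be the set of $y\in\X$ whose $\kappa$-trajectory reaches $O$
within $\X$ at $\ell$-cost less than $V(y)+5\gamma$. This set is open.
Consider an arc \eqref{eq:arrival} from $E$. For $t\le t_1$,
Lemma~\ref{lem:critics}(iii) and $V\ge0$ give
\[
\int_t^{t_1}\ell\,ds\le V(x(t))+e(t_1)-e(t)\le V(x(t))+4\gamma .
\]
So the whole arc lies in $G$. By continuous dependence and compactness of
$E$, one compact $\Gamma\subset G$ contains a successful $\kappa$-arc
from every state of $E$. Choose $\theta$ equal to zero near $\Gamma$ and
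to $\frac12$ outside a compact set $S\subset G$. This proves (ii).

For (i), follow the trajectory of Lemma~\ref{lem:helper} from $x\in K$ up
to its time $t_1$. If it avoids $S$, we are done. Otherwise, switch to
$u=\kappa$ at the first point $y\in S$. This input is allowed for every
value of $\theta$. The cost before the switch is at most
$V(x)-V(y)+3\gamma$, and the cost after it is less than $V(y)+5\gamma$.
The total is less than $V(x)+8\gamma\le\bar V(x)$.
\end{proof}

% ============================================================
\section{Closed-Loop Fixed-Time Stability and Near-Optimality}
% ============================================================

\subsection{Construction of the Continuous Policy}

The input sets in Proposition~\ref{prop:half}(i) again define a feasible
task for a locally Lipschitz control-affine plant. The step can therefore
be repeated.

\begin{proposition}[Continuous selection]\label{prop:select}
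Let $\ell\ge1$, and let $\TT_0=p_0+\eta_0\U$ be a locally controllable
template with $\eta_0(0)=0$. Suppose that every $x$ in a compact set $K$
has a $\TT_0$-plan of cost less than $\bar V(x)$. Then there is a
continuous $k$ with $k(x)\in\TT_0(x)$ on $\R^n$ such that, for almost
every $x\in K$, the solution of $\dot x=F(x,k(x))$ is unique until it
reaches the origin and is a plan of cost at most $\bar V(x)$.
\end{proposition}

\begin{proof}
Fix $r_j=2^{-j}r_0$ with $\bar B_{2r_0}\subset\X$. We construct
decreasing templates $\TT_j=p_j+\eta_j\U$, each satisfying the hypotheses
on $\TT_0$.

\emph{Inductive step.} By Lemma~\ref{lem:uniform}, there is $\sigma>0$
such that every $x\in K$ has a $\TT_j$-plan of cost less than
$\bar V(x)-\sigma$. Choose $O=B_\rho\subset B_{r_j}$ so that every state
of $O$ has a $\TT_j$-plan inside $B_{r_j}$ of cost less than $\sigma$.
Consider the plant and cost
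\[
\dot x=(f+gp_j)+\eta_jg\,v,\qquad \ell(x,p_j+\eta_jv),\qquad v\in\U .
\]
Multiply this vector field by a smooth cutoff that vanishes near the
origin and equals one outside $B_{\rho/2}$, so that it is locally
Lipschitz. Success is unaffected, since a successful arc can be cut to
zero duration or stopped in $O$ before it meets $\bar B_{\rho/2}$. We
always cut arcs in this way.

The task with target $O$ and budget $\bar V-\sigma$ is feasible.
Proposition~\ref{prop:half} gives $\kappa$, $\theta$, and $E_j$ with
$\vol(K\setminus E_j)<2^{-j}$. Let $\psi:\R^n\to[0,1]$ be Lipschitz,
equal to one on $B_{r_j}$ and to zero outside $B_{2r_j}$. Put
\begin{equation}
\theta'=\max(\theta,\psi),\qquad
\TT_{j+1}=p_j+\eta_j\,\U[\kappa,\theta'] .
\label{eq:newtemplate}
\end{equation}
This is a template contained in $\TT_j$, with
$\eta_{j+1}=\eta_j\theta'$. It equals $\TT_j$ on $B_{r_j}$, so it is
locally controllable. A trajectory from Proposition~\ref{prop:half}(i),
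followed by a local plan, is a $\TT_{j+1}$-plan of cost less than
$\bar V$.

\emph{Passage to the limit.} Outside $B_{2r_j}$ we have
$\eta_{j+1}\le\eta_j/2$, and $\eta_j(0)=0$. Hence $\eta_j$ decreases to
zero pointwise, and locally uniformly by Dini's theorem. The nested
compact sets $\TT_j(x)$ have exactly one common point $k(x)$. For a fixed
$u_0\in\U$,
\[
|k-p_j-\eta_ju_0|\le\eta_j\operatorname{diam}\U .
\]
Thus $k$ is continuous.

Let $x\in E_j$, and follow its successful arc until the first time $t_j$
at which it meets $\bar B_{2r_j}$. Near each earlier point of the arc,
$\theta'=0$. There $k$ equals the locally Lipschitz map
$p_j+\eta_j\kappa$. Every closed-loop solution from $x$ must therefore
follow this arc on $[0,t_j]$. It stays in $\X$, its cost is less than
$\bar V(x)$, and $t_j\le\bar V(x)$.

By the Borel--Cantelli lemma, almost every $x\in K$ lies in all but
finitely many $E_j$. Its times $t_j$ increase to a finite limit, and
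$x(t_j)\to0$. Velocities are bounded near the origin, so the solution
reaches the origin at that limit, at cost at most $\bar V(x)$.
\end{proof}

\begin{theorem}[Continuous feedback meets open-loop budgets]
\label{thm:main}
Let Assumptions~\ref{as:plant} and~\ref{as:stlc} hold. For a compact
$K\subset\X$ and a budget $\bar V$, the following are equivalent.
\begin{enumerate}
\item[(a)] $V^*<\bar V$ on $K$.
\item[(b)] There are $T<\infty$ and a continuous $k:\R^n\to\U$, with
$k(0)=0$, such that every $x\in K$ has a closed-loop solution that is a
plan of duration at most $T$ and cost less than $\bar V(x)$. For almost
every $x\in K$, it is the only solution until arrival at the origin.
\end{enumerate}
In particular, for $\ell\equiv1$ and $\bar V\equiv T$, statement (b) holds
with every deadline $T>\sup_KT^*$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Assume (a). Lemma~\ref{lem:uniform} gives
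$\sigma>0$ and a compact neighborhood $K'$ of $K$ whose states have plans
of cost at most $\bar V-3\sigma$. These plans have bounded durations and
lie in an open set $\X'$ with compact closure in $\X$. Add to $\ell$ a
constant $\ell_0>0$ so small that their costs increase by less than
$\sigma$.

We next construct a template. Put $\varepsilon_i=2^{-i}\varepsilon_0$ with
$\varepsilon_0\in(0,1)$. By Assumption~\ref{as:stlc}, choose
$\rho_1>\rho_2>\cdots$, with $0<\rho_i\le\varepsilon_i$, such that
$\bar B_{\rho_i}$ can be steered to the origin in time less than
$\varepsilon_i$ with inputs in $\varepsilon_i\U$. Let $\eta_0$ be the
continuous, piecewise linear function of $|x|$ that equals one for
$|x|\ge\rho_1$, equals $\varepsilon_i$ at $|x|=\rho_{i+1}$ for $i\ge1$,
and vanishes at the origin. Set $\TT_0=\eta_0\U$.

From $\rho_{i+1}<|x|\le\rho_i$, use the input in $\varepsilon_i\U$ until
$|x|=\rho_{i+1}$, and repeat. This gives a $\TT_0$-plan of duration at
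most $2\varepsilon_i$, so $\TT_0$ is locally controllable. Any plan
becomes a $\TT_0$-plan if it is continued in this way from its first
point in $\bar B_{\rho_1}$. For small $\varepsilon_0$, the new part stays
in $\X'$ and costs less than $\sigma$.

Apply Proposition~\ref{prop:select} on $K'$ with safe set $\X'$, cost
$(\ell+\ell_0)/\ell_0$, and budget $(\bar V-\sigma)/\ell_0$. Almost every
state of $K'$ then has a unique solution until arrival. It stays in
$\X'$, has $\ell$-cost at most $\bar V-\sigma$, and has duration at most
$\max_{K'}\bar V/\ell_0$. Also $k(0)\in\TT_0(0)=\{0\}$.

Every $x\in K$ is a limit of such states. By the Arzel\`a--Ascoli theorem
and continuity of $k$ and $\ell$, a subsequence of their solutions
converges to a closed-loop plan from $x$ in $\overline{\X'}\subset\X$ with
the same bounds.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} applies to plants that violate Brockett's
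condition~\cite{Brockett}, such as the unicycle. Staying at the origin
after arrival is a solution, but the theorem does not assert that it is
the only one. Section~\ref{sec:stab} adds this property under a local
stabilizability assumption.
\end{remark}

By Lemma~\ref{lem:uniform}, the controllable domain
$\DD=\{V^*<\infty\}$ is open under Assumption~\ref{as:stlc}. If $V^*$ is
continuous, one policy serves all of it.

\begin{theorem}[Near-optimality on the controllable domain]
\label{thm:global}
Let Assumptions~\ref{as:plant} and~\ref{as:stlc} hold, let
$\inf\ell>0$, and let $V^*$ be continuous on $\DD$. For every
$\varepsilon>0$ there is a continuous $k:\DD\to\U$ such that, for almost
every $x\in\DD$, the closed-loop solution is unique until arrival and is
a plan of cost at most $V^*(x)+\varepsilon$.
\end{theorem}

\begin{proof}
Rescale so that $\ell\ge1$, and put $\bar V=V^*+\varepsilon$. Let $\DD_j$
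be increasing compact sets whose interiors exhaust $\DD$. We run the
induction of Proposition~\ref{prop:select} and maintain two properties:
every $x\in\DD$ has a $\TT_j$-plan of cost less than $\bar V(x)$, and
$\TT_j=\U$ outside a compact set $S_j\subset\DD$ containing the origin.
The template in the preceding proof has both properties when
$\varepsilon_0$ is small.

At step $j$, use a compact $K_j\subset\DD$ whose interior contains
$S_j\cup\DD_j$. Let $G'$ be the open set of $y\in\DD$ from which the
policy $p_j+\eta_j\kappa$ reaches $O$ within $\X$ at cost less than
$\bar V(y)-\sigma$. If $y$ lies on the successful arc from $x\in E_j$,
the cost from $x$ to $y$ is at least $V^*(x)-V^*(y)$. Hence $y\in G'$. By
compactness, the arcs from $E_j$ can be chosen inside a compact set
$\Gamma'\subset G'$.

Increase $\theta'$ in \eqref{eq:newtemplate} to a Lipschitz function with
values in $[0,1]$ that is unchanged near $\DD_j\cup\Gamma'$ and equals one
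outside a compact set $S_{j+1}$, where
$K_j\subset S_{j+1}\subset K_j\cup G'$. This only enlarges $\TT_{j+1}$,
and it makes $\TT_{j+1}=\U$ outside $S_{j+1}$.

Every state of $K_j\cup G'$ has a $\TT_{j+1}$-plan of cost less than
$\bar V$. By Lemma~\ref{lem:uniform}, this holds with a uniform margin on
$S_{j+1}$. From any other state of $\DD$, follow a plan whose excess over
$V^*$ is smaller than that margin, and switch at its first point in
$S_{j+1}$. The total cost is less than $\bar V$. Both properties are thus
preserved.

We still have $\eta_{j+1}\le\eta_j/2$ on $\DD_j\setminus B_{2r_j}$, and
$\vol(\DD_j\setminus E_j)<2^{-j}$. The passage to the limit in
Proposition~\ref{prop:select} therefore applies on $\DD$.
\end{proof}

\subsection{Fixed-Time Stabilization on the Whole Safe Set}
\label{sec:stab}

\begin{assumption}[Boundary and local feedbacks]\label{as:set}
For finitely many $C^1$ functions $h_l$, the set
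$\CC=\{x:\min_lh_l(x)\ge0\}$ is compact and $\X=\{x:\min_lh_l(x)>0\}$.
Moreover:
\begin{enumerate}
\item[(i)] some Lipschitz $k_b:\R^n\to\U$ satisfies
$\nabla h_l^\top F(x,k_b(x))>0$ whenever $x\in\CC$ and $h_l(x)=0$;
\item[(ii)] some continuous $k_0:\R^n\to\U$, locally Lipschitz off the
origin, makes the origin a Lyapunov stable equilibrium, and nearby states
reach it in a time that tends to zero with the state (cf.~\cite{BhatFT}).
\end{enumerate}
\end{assumption}

Both conditions are local. They impose no restriction on the topology of
the obstacles.

\begin{theorem}[Almost global fixed-time stabilization]\label{thm:stab}
Let Assumptions~\ref{as:plant} and~\ref{as:set} hold, and let
$\sup_\X T^*<T<\infty$. There is a continuous $k:\R^n\to\U$ such that:
\begin{enumerate}
\item[(i)] every solution from $\CC$ lies in $\X$ for all $t>0$;
\item[(ii)] the origin is Lyapunov stable;
\item[(iii)] for almost every $x(0)\in\CC$, the solution is unique on
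$[0,\infty)$ and $x(t)=0$ for all $t\ge T$.
\end{enumerate}
No such feedback exists for $T<\sup_\X T^*$.
\end{theorem}

\begin{proof}
Put $3\sigma=T-\sup_\X T^*$. Choose $\rho_0$ so that $k_0$ steers
$\bar B_{\rho_0}$ to the origin in time less than $\sigma$, inside a
compact subset of $\X$.

Under $k_b$, the function $\min_lh_l$ increases at a uniform positive rate
while it is small. Hence $k_b$ steers every state of $\CC$, in time less
than $\sigma$, to a compact set $K_1\subset\X$, which we take to contain
$\bar B_{\rho_0}$. By continuous dependence and compactness, the states of
$K_1$ can be steered to $B_{\rho_0}$ in time less than $T-2\sigma$ within
a compact set $K_2\subset\X$. Enlarge $K_2$ to contain the
$k_0$-trajectories from $\bar B_{\rho_0}$.

Take smooth cutoffs $\chi_b,\chi_0$ with values in $[0,1]$ and compact
supports. The first equals one near $\CC\setminus\X$ and vanishes on
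$K_2$. The second equals one near the origin and is supported in
$B_{\rho_0}$. Define
\begin{equation}
\TT_0=\chi_bk_b+\chi_0k_0+(1-\chi_b-\chi_0)\U .
\label{eq:collar}
\end{equation}
This template is locally controllable and is a single point at the
origin. Concatenate the three motions above, switching on first arrival
in $K_1$ and in $\bar B_{\rho_0}$. This gives a $\TT_0$-trajectory from
each state of $\CC$ to the origin, of duration less than $T$.

Apply Proposition~\ref{prop:select} with $K=\CC$, safe set $\R^n$,
$\ell\equiv1$, and $\bar V\equiv T$. The resulting $k$ equals $k_b$ near
$\CC\setminus\X$, which gives (i). It equals $k_0$ near the origin, which
gives (ii). By stability no solution leaves the origin, so (iii) follows.

Conversely, suppose that (i) and (iii) hold. Limits of the solutions in
(iii) give, from every state of $\X$, a solution with $x(T)=0$. It is a
plan by (i). Thus $T^*\le T$ on $\X$.
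\end{proof}

\begin{remark}
Let $\tau(x)$ be the settling time of the solutions in (iii). Choose the
gains in \eqref{eq:decay} so that
$\int_0^\infty(as^{\gamma_1}+bs^\nu)^{-1}ds>T$, and define $V_d$ by
$\int_0^{V_d(x)}(as^{\gamma_1}+bs^\nu)^{-1}ds=\tau(x)$. Then
\eqref{eq:decay} holds exactly along almost every trajectory. The decay
sought in~\cite{Vu} is therefore attainable among obstacles, once $V_d$
is required to be defined only almost everywhere.
\end{remark}

\subsection{Lipschitz Policies and Unknown Drift}

Let Assumption~\ref{as:set} hold, and fix $r>0$ with
$\bar B_r\subset\X$. For the closed loop $\dot x=F(x,k(x))+\Delta(x)$, let
$\mathcal F(k,\Delta)$ be the set of states in $\CC$ whose trajectory
leaves $\CC$, or lies outside $B_r$ at some time $t\ge T$. Here $\Delta$
represents an identification error in the drift.

\begin{theorem}[Failure volume]\label{thm:lip}
Assume the hypotheses of Theorem~\ref{thm:stab}.
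\begin{enumerate}
\item[(i)] There are $\delta,c_1,C_1>0$ such that, for every large $L$,
some $L$-Lipschitz policy $k_L:\R^n\to\U$ has the following property. For
all $\Delta$ with $\sup|\Delta|\le\delta$ and $\Lip\Delta\le\delta L$, the
set $\CC$ is forward invariant and
\[
\vol\mathcal F(k_L,\Delta)\le C_1e^{-c_1L}.
\]
\item[(ii)] Suppose that a Euclidean $(n-1)$-sphere $\Sigma\subset\X$
encloses a point $q\notin\CC$. There are $c_2,C_2>0$ such that every
$L$-Lipschitz policy $k:\R^n\to\U$ satisfies
\[
\vol\mathcal F(k,0)\ge c_2e^{-C_2L}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Use the template \eqref{eq:collar}. Choose $r'\le r$ with $\chi_0=1$
on $B_{r'}$. Choose $\rho$ so that the $k_0$-trajectories from
$\bar B_\rho$ stay in $B_{r'/2}$ and reach the origin within unit time.
Inside $B_{\rho/4}$, blend $k_0$ with a constant input so that it is
constant near the origin. The template becomes $p+\eta\U$ with $p,\eta$
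globally Lipschitz.

Consider any Lipschitz selection of this template. For small $\delta$,
independently of the selection, $\CC$ is invariant by
Assumption~\ref{as:set}(i). Since $\eta=0$ on $B_{r'}$, Gronwall's
inequality shows that perturbed trajectories from $|x|=\rho$ stay in
$B_{r'}$ until they enter $B_{3\rho/4}$. So a trajectory that enters
$B_\rho$ remains in $B_r$ forever.

For the plant $\dot x=F(x,p+\eta v)$, the task with $K=\CC$, $O=B_\rho$,
safe set $\R^n$, $\ell\equiv1$, and $\bar V\equiv T$ is feasible. Let
$\kappa_w$ be its soft-minimum policy. Then
$\Lip(p+\eta\kappa_w)\le C/w$. Take $w=C/L$ and $k_L=p+\eta\kappa_w$, and
apply Lemma~\ref{lem:volume}, decreasing $\delta$ if necessary.

(ii) Choose $d>0$ such that $\X$ contains $B_{r+d}$ and the
$d$-neighborhood of $\Sigma$, and such that $\dist(q,\CC)>d$. Cut off $f$
and $g$ outside a neighborhood of $\CC$. This does not change
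$\mathcal F(k,0)$, and the closed loop now has a global Lipschitz constant
$C(1+L)$.

Some trajectory from $\Sigma$ hits $q$ during $[0,T]$ or lies outside
$B_{r+d}$ at time $T$. Otherwise the flow would contract $\Sigma$ in
$\R^n\setminus\{q\}$, which is impossible. Consider the initial states
within $de^{-C(1+L)T}$ of its starting point. Their trajectories stay
within $d$ of it on $[0,T]$, so they all belong to $\mathcal F(k,0)$.
\end{proof}

\begin{remark}[Sharpness]
Suppose that there is an enclosed obstacle. Part (ii) shows that the
policy in Theorem~\ref{thm:stab} cannot be Lipschitz. Its proof uses only
continuous dependence to produce an open set of failures. It therefore
also excludes every policy with an Osgood modulus, and shows that
``almost every'' in Theorem~\ref{thm:stab}(iii) cannot be replaced by
``every''.
\end{remark}

\subsection{Example}\label{sec:example}

The plant simulated in~\cite{Vu} has $g=I_3$, $\U=[-8,8]^3$, and
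\[
f(x)=\begin{bmatrix}
-\tanh(x_1+x_2)-0.4x_1^3\\
-\sin(x_2+x_3)-0.3x_1x_2\\
-x_3/(1+x_3^2)-0.2\tanh(x_1x_3)
\end{bmatrix}.
\]
Its safe set is $B_{2.4}$ with three disjoint closed balls removed. The
function $V_d$ used there is smooth and positive definite, and it tends
to infinity at the boundary. It must have a critical point other than the
origin. Otherwise its negative gradient flow would contract, within $\X$,
a sphere surrounding an obstacle. Hence $g^\top\nabla V_d$ vanishes at
some nonzero safe state.

On $\CC$ we have $|f|_\infty<7$, so every velocity of length at most one
is available. Assumption~\ref{as:set} holds with $k_b+f$ equal to the
inward unit normal on the boundary, and with $k_0=-f-x/|x|^{1/2}$ near the
origin. Travel at unit speed along the segment to the origin, with
circular detours around the obstacles. This gives
$T^*\le2.4\cdot\pi/2<3.8$.

Theorem~\ref{thm:stab} thus provides a continuous policy under which all
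solutions are safe and almost all settle by $T=4$. By
Theorem~\ref{thm:lip}, every Lipschitz policy fails on a set of positive
volume, whatever the deadline. That set can be exponentially small, so a
few simulations are unlikely to reveal it.

% ============================================================
\section{Conclusion}
% ============================================================

For locally Lipschitz control-affine plants that are small-time null
controllable with small inputs, continuous static feedback meets every
strictly feasible continuous budget from almost every state of a compact
set. With a local finite-time stabilizer and a strictly inward boundary
feedback, the same construction gives safe, almost global fixed-time
stabilization of a compact constraint set, for every deadline above the
open-loop bound. The policy is the limit of infinitely many halving
steps, and the proof gives no explicit modulus of continuity. It remains
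open whether H\"older continuity is always attainable, and how the
critics of Lemma~\ref{lem:critics} can be learned efficiently from data.

\appendices

% ============================================================
\section{Proof of Lemma~\ref{lem:critics}}\label{app:critics}
% ============================================================

\emph{Step 1: a Lipschitz value function.} By feasibility, continuous
dependence, and compactness, there are $\gamma\in(0,1)$ and compact sets
$X_0\subset\X$ and $O_0\subset O\cap X_0$ with the following property.
Every $x\in K$ has a trajectory in $X_0$ that ends in $O_0$ at cost at
most $\bar V(x)-10\gamma$. Its duration is at most $c$, since $\ell\ge1$.

Choose $d\in(0,1)$ so that the closed $3d$-neighborhoods of $X_0$ and
$O_0$ lie in $\X$ and $O$, respectively. Let $N$ be the closed
$d$-neighborhood of $X_0$. Cut off $f,g$ outside $N$, so that $F$ is
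globally Lipschitz in $x$ and bounded by some $b>0$.

A finite partition of unity in $x$ gives a bounded continuous
$\ell'\ge1$ on $\R^n\times\U$, convex in $u$ and uniformly Lipschitz in
$x$, with $\ell\le\ell'\le\ell+\gamma/c$ on $N\times\U$. Write
$d_S=\min\{1,\dist(\cdot,S)\}$. For $P>0$ put
$\tilde\ell=\ell'+Pd_{X_0}$ and
\[
W(y)=\inf_{t\ge0,\ u(\cdot)}
\Bigl\{\int_0^t\tilde\ell(y(s),u(s))\,ds+Pd_{O_0}(y(t))\Bigr\},
\]
where $y(0)=y$ and there is no state constraint. We have $0\le W\le P$.
Only durations up to $P$ matter, so $W$ is Lipschitz by Gronwall's
inequality. Let $L_W$ be its Lipschitz constant. On $K$ we have
$W\le\bar V-9\gamma$, and along every trajectory
\begin{equation}
W(y(0))\le\int_0^t\tilde\ell\,ds+W(y(t)).
\label{eq:dp}
\end{equation}

A trajectory from outside $N$ either ends at distance at least $d/2$ from
$X_0$, or spends time at least $d/(2b)$ at such distances. Hence
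$W\ge P\min\{d/2,\,d^2/(4b)\}$ outside $N$. Fix $P$ so that this bound
exceeds $c+2$. Then $Pd>c+2$, and $Y=\{W\le c+1\}$ is a compact subset of
$N$ containing $K$.

\emph{Step 2: quadratic pieces.} Put $\beta=\gamma/(4(c+1))$. For
$\lambda>0$ define
\[
Q_y(x)=(1+\beta)\Bigl[W(y)+\frac{|x-y|^2}{2\lambda}\Bigr],\qquad
Q=\min_{y\in\R^n}Q_y .
\]
For small $\lambda$,
\begin{equation}
Q\ge W-\frac\gamma2\ \text{ on }\R^n,\qquad
Q\le W+\frac\gamma4\ \text{ on }Y .
\label{eq:close}
\end{equation}

Let $x\in Y$, let $y$ attain the minimum, and put $\xi=(x-y)/\lambda$.
Comparison with $y=x$ gives $y\in Y$ and $|\xi|\le2L_W$. Minimality also
gives
\begin{equation}
W(y')\ge W(y)+\xi^\top(y'-y)-\frac{|y'-y|^2}{2\lambda}
\quad\text{for all }y'.
\label{eq:prox}
\end{equation}

Suppose in addition that $x\notin O$ and $2L_W\lambda<d$. Then
$\dist(y,O_0)>2d$. For small $t>0$, take a trajectory that is
$t^2$-optimal for $W(y)$. Since $Pd>c+2$, it ends within $d$ of $O_0$, and
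so lasts longer than $t$. Consequently
\[
\int_0^t\tilde\ell\,ds+W(y(t))\le W(y)+t^2 .
\]
Use \eqref{eq:prox} with $y'=y(t)$, divide by $t$, and let $t\to0$. This
yields
\[
\min_{u\in\U}\bigl[\xi^\top F(y,u)+\tilde\ell(y,u)\bigr]\le0 .
\]
Now $\nabla Q_y(x)=(1+\beta)\xi$, $|x-y|\le2L_W\lambda$, and
$\tilde\ell\ge1$. Therefore
\[
H(x,y):=\min_{u\in\U}\bigl[\nabla Q_y(x)^\top F(x,u)+\tilde\ell(x,u)\bigr]
\le-\beta+C\lambda,
\]
with $C$ independent of $\lambda$. Fix $\lambda$ so small that the right
side is negative.

\emph{Step 3: a finite family.} The function $H$ is continuous on the
compact set $(Y\setminus O)\times Y$, and it is negative where
$Q_y(x)=Q(x)$. It is thus negative where $Q_y(x)\le Q(x)+\zeta_0$, for
some $\zeta_0\in(0,\gamma/4)$. Choose $y_1,\dots,y_M\in Y$ so dense that,
with $V_i=Q_{y_i}$, we have $V\le Q+\zeta_0$ on $Y$.

Since $V\ge Q$, \eqref{eq:close} gives $D\subset Y$ and
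$|V-W|\le\gamma/2$ on $Y$. The plant was not altered on $Y$. This proves
(i), and together with \eqref{eq:dp} it proves (iii).

At each point of the compact set $\{x\in D\setminus O:V_i(x)=V(x)\}$ we
have $H(x,y_i)<0$. Some constant input therefore satisfies the inequality
in (ii) near that point. The left side of the inequality is convex in the
input. A finite smooth partition of unity gives a policy $v_i$, constant
outside a compact set, that satisfies (ii). \hfill$\blacksquare$

\end{document}
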